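# Asymmetric Least Squares Regression under Arbitrarily Slow ρ-Mixing: Asymptotic Normality and the Set of Limit Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local polynomial asymmetric least squares (ALS) estimator of a conditional expectile and its derivatives at a point, for strictly stationary ρ-mixing data. We assume local regularity of the laws of single observations and of pairs, a conditional moment of order above two, and $h\to0$, $nh^d\to\infty$. The estimator is then asymptotically normal however slowly the mixing coefficients decay. The norming may differ from that for independent data, but a batch $t$-statistic remains asymptotically pivotal. For every such marginal law and every bound $r_k\downarrow0$ on the coefficients, we also find all subsequential limit laws under the classical norming. They are exactly the centred normal laws with covariance matrix between $e^{-2\Lambda/\pi}\Sigma$ and $e^{2\Lambda/\pi}\Sigma$. Here $\Sigma$ is the covariance for independent data and $\Lambda=\limsup_n\sum_{h^{-d}<k\le n}r_k/k$. One process attains all of these laws.

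**Some key words:** Asymmetric least squares; Expectile; Hilbert's inequality; Local polynomial regression; Maximal correlation; ρ-mixing.

## 1 Introduction

Conditional expectiles were introduced by Newey and Powell (1987). Yao and Tong (1996) estimated them from a stationary time series by a locally linear ALS fit. Their main theorem states that the estimators of the expectile and of its derivative are asymptotically normal and independent, with the same variances as for independent data. The proof needs summable ρ-mixing coefficients, and the bandwidth must satisfy $nh^3\to\infty$.

Later work widened the class of estimators. Masry and Fan (1997) treated local polynomial mean regression under summable ρ-mixing, or strong mixing with a rate. Jiang and Mack (2001) and Kong, Linton and Xia (2010) treated local polynomial M-estimators, again with mixing rates. Adam and Gijbels (2022) developed local polynomial expectile regression for independent data. For kernel density estimators, Bradley (1983) had already obtained normality under a logarithmic rate of ρ-mixing.

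More is known about sums of one fixed ρ-mixing sequence whose variances diverge. Ibragimov (1975) proved the central limit theorem with no rate under a moment of order $2+\delta$, and with second moments when $\sum\rho_k/k<\infty$. Variance bounds involving $\exp(c\sum_j\rho_{2^j})$ appear in Peligrad (1987) and Shao (1995); see also Matsui (2026). These results do not settle the kernel problem. There the summands change with $n$, and their standardized higher moments diverge.

In this paper we remove the mixing rate from the theorem of Yao and Tong, and determine what becomes of its conclusion. With a conditional moment of order $2+\delta$, Theorem 1 gives asymptotic normality and confidence intervals with no rate, for any dimension and polynomial degree. It also covers second moments when $\sum\rho_k/k<\infty$. Theorem 2 identifies the whole set of limit laws for a prescribed marginal law and a prescribed rate. In particular, it gives the exact range of the limiting correlation between the estimators of level and slope.

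Section 2 describes the estimator and gives an example. The results are stated in Section 3 and proved in Section 4.

## 2 Expectiles and Their Estimators

Let $\xi_i=(X_i,Y_i)$, $i\in\mathbf Z$, be strictly stationary in $\mathbf R^d\times\mathbf R$. Write $\Pi$ for the marginal law and $\xi=(X,Y)$ for a variable with this law. Fix $x\in\mathbf R^d$ and $\omega\in(0,1)$.

### 2.1 The estimator

Put $\dot L(y)=\omega$ for $y>0$ and $\dot L(y)=1-\omega$ for $y\le0$. Let $L(y)=y\dot L(y)$, $Q(y)=y^2\dot L(y)$ and $\omega_*=\min(\omega,1-\omega)$. The conditional expectile $\tau(u)$ is the unique zero of
$$m_u(a)=E\{L(Y-a)\mid X=u\}.$$

Let $z(u)\in\mathbf R^q$ list the monomials of degree at most $\nu$, starting with 1. For a kernel $K$ and a bandwidth $h=h_n$, write
$$Z_i=z\Big(\frac{X_i-x}{h}\Big),\qquad K_i=K\Big(\frac{X_i-x}{h}\Big),\qquad b=h^d,\qquad N=nb .$$
The ALS estimator $\hat\beta$ minimizes $\sum_{i=1}^nQ(Y_i-\beta'Z_i)K_i$. For $d=\nu=1$ it equals $(\hat\tau(x),h\hat\lambda(x))'$, where $\hat\tau$ and $\hat\lambda$ are the estimators of $\tau$ and its derivative used by Yao and Tong.

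### 2.2 Centring and norming

Let $\beta_n$ minimize $E\{Q(Y_1-\beta'Z_1)K_1\}$. Then the score $\psi_n(\xi_i)=L(Y_i-\beta_n'Z_i)Z_iK_i$ has mean zero. Define
$$H_n=b^{-1}E\{\dot L(Y_1-\beta_n'Z_1)Z_1Z_1'K_1\},\qquad \Omega_n=N^{-1}\operatorname{Var}\sum_{i=1}^n\psi_n(\xi_i),\qquad \Sigma_n=H_n^{-1}\Omega_nH_n^{-1}.$$
Note that $\beta_n$, $\psi_n$ and $H_n$ depend on the process only through $\Pi$. With $p$ the density of $X$, let
$$H=p(x)E\{\dot L(Y-\tau(x))\mid X=x\}\int zz'K,\qquad \Omega=p(x)E\{L^2(Y-\tau(x))\mid X=x\}\int zz'K^2 .$$
The matrix $\Sigma=H^{-1}\Omega H^{-1}$ is the asymptotic covariance for independent data. Under (A1) and (A4) of Section 3, all three matrices are positive definite.

**Proposition 1.** *Assume (A1), (A4) and $h\to0$. Then $\beta_n\to(\tau(x),0,\dots,0)'$, $H_n\to H$ and $b^{-1}\operatorname{Var}\psi_n(\xi)\to\Omega$.*

*Suppose also that $\tau$ is $\nu+1$ times differentiable at $x$. Write its Taylor expansion as $\tau(x+hu)=z(u)'\beta_n^0+h^{\nu+1}T(u)+o(h^{\nu+1})$, with $T$ homogeneous of degree $\nu+1$. Then*
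$$\beta_n=\beta_n^0+h^{\nu+1}\Big(\int zz'K\Big)^{-1}\int zTK+o(h^{\nu+1}).\tag{2.1}$$

**Proof.** The slope of $m_u$ lies in $[-1,-\omega_*]$. Hence $|\tau(u)-\tau(x)|\le|m_u(\tau(x))|/\omega_*\to0$ as $u\to x$. Also
$$m_{x+hu}(\beta_n'z(u))=w_n(u)\{\tau(x+hu)-\beta_n'z(u)\},$$
where $w_n(u)\in[\omega_*,1]$ is minus the average slope between the two points.

So $E\psi_n=0$ says that $\beta_n$ is the least squares coefficient of $\tau(x+hu)$ on $z(u)$, with weight $w_n(u)K(u)p(x+hu)$. The Gram matrices are uniformly positive definite, which gives the limit of $\beta_n$. By (A1), the conditional distribution functions converge uniformly and $Y^2$ is conditionally uniformly integrable as $u\to x$. This gives the two matrix limits. It also shows that $w_n$ tends to a constant uniformly on $|u|\le1$, and (2.1) follows. ∎

### 2.3 An example

Take $d=\nu=1$, a symmetric kernel and $h\asymp n^{-1/5}$, with any marginal law allowed in Theorem 2. If $\rho_k=o(1/\log k)$, the limit is the same as for independent data.

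Suppose instead that we know only $\rho_k\le1/\log(k+2)$. The estimator is still asymptotically normal. Along subsequences, however, its variance can be any multiple of the classical value between $5^{-2/\pi}\approx0.36$ and $5^{2/\pi}\approx2.79$. The correlation of $\hat\tau(x)$ and $\hat\lambda(x)$ can reach about $\pm0.77$. Even without bias, the coverage of the classical 95% interval can fall to about 76%. The interval from Theorem 1(iii) keeps its asymptotic level.

## 3 Asymptotic Properties

Let $B_h$ be the closed ball of radius $h$ about $x$. The letter $c$ stands for constants not depending on $n$. Inequalities between symmetric matrices are in the sense of quadratic forms.

**(A1)** The density $p$ is continuous and positive at $x$. For $u$ near $x$, the laws of $Y$ given $X=u$ have uniformly bounded densities and finite second moments. As $u\to x$ they converge weakly, together with their second moments, to the law at $x$.

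**(A2)** For all $k\ge1$, $M\ge1$ and small $h$,
$$P(X_0\in B_h,\ X_k\in B_h,\ |Y_0|\le M,\ |Y_k|\le M)\le cM^2h^{2d}.$$

**(A3)** $\rho_k\to0$, where $\rho_k$ is the maximal correlation between $\sigma(\xi_i,i\le0)$ and $\sigma(\xi_i,i\ge k)$.

**(A4)** $K$ is a bounded probability density supported in the unit ball.

**(A5)** $h\to0$ and $N=nh^d\to\infty$.

**(A6)** Either (a) $E(|Y|^{2+\delta}\mid X=u)$ is bounded near $x$ for some $\delta>0$, or (b) $\sum_k\rho_k/k<\infty$.

Condition (A2) holds if either $(X_0,X_k)$ or $(\xi_0,\xi_k)$ has a density bounded uniformly in $k$. For a sequence $r=(r_k)$ put
$$\Lambda_n(r)=\sum_{1/b<k\le n}\frac{r_k}{k}.$$

**Theorem 1.** *Assume (A1)–(A6).*

*(i) $\sqrt N\,\Sigma_n^{-1/2}(\hat\beta-\beta_n)\xrightarrow{d}\mathcal N(0,I_q)$.*

*(ii) For large $n$,*
$$e^{-\alpha_n}\Sigma\le\Sigma_n\le e^{\alpha_n}\Sigma,\qquad \alpha_n=\frac2\pi\Lambda_n(\rho)+o\{1+\Lambda_n(\rho)\}.$$
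*In particular, the eigenvalues of $\Sigma_n$ are $N^{o(1)}$. If $\Lambda_n(\rho)\to0$, then*
$$\sqrt N(\hat\beta-\beta_n)\xrightarrow{d}\mathcal N(0,\Sigma).\tag{3.1}$$

*(iii) Fix $J\ge2$ and a vector $a\ne0$. Compute $a'\hat\beta$, with the same $h$, on each of $J$ consecutive batches of length $\lfloor n/J\rfloor$. Let $\bar T$ and $\hat s$ be the sample mean and standard deviation of these $J$ values. Then $\sqrt J(\bar T-a'\beta_n)/\hat s$ converges in law to Student's $t_{J-1}$.*

Now let $r_k$ be nonincreasing with limit zero. Let $\mathcal P(\Pi,r)$ be the class of strictly stationary processes with marginal law $\Pi$ that satisfy (A2) and have $\rho_k\le r_k$ for all $k$. Put $\Lambda=\limsup_n\Lambda_n(r)$ and
$$\mathcal C=\{C:\ e^{-2\Lambda/\pi}\Sigma\le C\le e^{2\Lambda/\pi}\Sigma\}.$$
If $\Lambda=\infty$, let $\mathcal C$ consist of all nonnegative definite matrices.

**Theorem 2.** *Let $\Pi$ be any law satisfying (A1) and (A6)(a), and assume (A4) and (A5).*

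*(i) For each process in $\mathcal P(\Pi,r)$, every subsequential limit law of $\sqrt N(\hat\beta-\beta_n)$ is $\mathcal N(0,C)$ for some $C\in\mathcal C$.*

*(ii) There is a process in $\mathcal P(\Pi,r)$ for which every $\mathcal N(0,C)$ with $C\in\mathcal C$ is such a limit. It can be chosen so that the law of $(\xi_0,\xi_k)$ is at most $3\,\Pi\otimes\Pi$ for every $k\ge1$.*

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(i) The limit (3.1) holds for every process in $\mathcal P(\Pi,r)$ if and only if $\Lambda=0$.*

*(ii) $\hat\beta-\beta_n=O_p(N^{-1/2})$ for every such process if and only if $\Lambda<\infty$.*

*(iii) Let $d=\nu=1$, let $K$ be symmetric and let $\Lambda<\infty$. The possible subsequential limiting correlations of $\hat\tau(x)$ and $\hat\lambda(x)$ form the interval $[-\tanh(2\Lambda/\pi),\,\tanh(2\Lambda/\pi)]$.*

Suppose $h^d\asymp n^{-\gamma}$ with $0<\gamma<1$. By monotonicity of $r$, the conditions in (i) and (ii) then read $r_k=o(1/\log k)$ and $r_k=O(1/\log k)$. Under the smoothness in Proposition 1, $\beta_n$ may be replaced by the true coefficients $\beta_n^0$ in Theorem 1 if $N^{1+\eta}h^{2\nu+2}\to0$ for some $\eta>0$.

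Case (A6)(b), together with (2.1), contains Theorem 1 of Yao and Tong. Three remarks are needed for the comparison. The weak continuity in (A1) is implicit in their variance calculation. Their condition printed as $\sum\rho_k\le\infty$ is used as summability, and Corollary 1 shows that some rate is necessary for (3.1). Finally, our $\Sigma$ corrects two misprints: $\omega$ and $1-\omega$ are interchanged in their $\gamma(\omega,x)$, and the denominator of their $\sigma_\lambda^2$ should contain $\sigma_0^4$.

Our results are pointwise in $x$ and $\omega$. We do not claim that (A6)(a) is the weakest moment condition that works without a rate.

## 4 Proofs

For Theorem 1, condition (A2) makes the dependence negligible over stretches much shorter than $1/b$. Over longer stretches we bound the logarithmic derivative of the variance, using the near-extremal vectors of Hilbert's inequality. All approximation errors must be smaller by a power of $N$, because $\Sigma_n$ may degenerate. For Theorem 2, we build Gaussian sequences that attain the variance bound, and transfer their dependence to data with marginal law $\Pi$.

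Write $\rho(t)=\rho_{\lceil t\rceil}$ and $r(t)=r_{\lceil t\rceil}$. Then $\Lambda_n(r)=\int_{1/b}^nr(t)\,dt/t+O(b)$.

### 4.1 Proof of Theorem 1

The first lemma uses the doubling argument of Ibragimov (1975). We include it because the uniformity of the constants matters.

**Lemma 1.** *Let $V_i$ be a centred, strictly stationary real sequence with mixing coefficients at most $\rho_k$, and let $S_m=V_1+\dots+V_m$. For $0<\eta<1/8$,*
$$\|S_m\|_2\le cm^{1/2+\eta}\|V_1\|_2,\tag{4.1}$$
$$\|S_m\|_4\le c\|S_m\|_2+cm^{1/4+\eta}\|V_1\|_4,\tag{4.2}$$
*where $c$ depends only on $\eta$ and $(\rho_k)$. If $\sum\rho_k/k<\infty$, then (4.1) holds with $\eta=0$.*

**Proof.** Let $S=S_{2^j}$, $\sigma_j=\|S\|_2$ and $\mu_j=\|S\|_4$. Let $S^*$ be $S$ shifted by $2^j+g$ steps. Then $S+S^*$ differs from $S_{2^{j+1}}$ by at most $2g$ terms, so
$$\{2(1-\rho_g)\}^{1/2}\sigma_j-2g\sigma_0\le\sigma_{j+1}\le\{2(1+\rho_g)\}^{1/2}\sigma_j+2g\sigma_0 .$$
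For large fixed $g$, iteration gives
$$\sigma_j\le c2^{j(1/2+\eta)}\sigma_0,\qquad \sigma_i\le2^{-(j-i)(1/2-\eta)}\sigma_j+c\sigma_0\quad(i\le j).\tag{4.3}$$
If $\sum\rho_k/k<\infty$, taking $g=\lceil2^{j/3}\rceil$ at step $j$ gives $\sigma_j\le c2^{j/2}\sigma_0$. The binary expansion of $m$ now yields both forms of (4.1).

Next, $E(SS^*)^2\le\sigma_j^4+\rho_g\mu_j^4$. By the Cauchy–Schwarz inequality, $E|S^3S^*|\le\mu_j^2(\sigma_j^2+\rho_g^{1/2}\mu_j^2)$, and likewise with $S$ and $S^*$ exchanged. Thus
$$E(S+S^*)^4\le(2+14\rho_g^{1/2})\mu_j^4+8\mu_j^2\sigma_j^2+6\sigma_j^4 .$$
For large fixed $g$ this gives $\mu_{j+1}\le2^{1/4+\eta}\mu_j+2\sigma_j+2g\mu_0$. Since $1/4+\eta<1/2-\eta$, iteration and (4.3) give $\mu_j\le c\sigma_j+c2^{j(1/4+\eta)}\mu_0$.

For $2^j\le m<2^{j+1}$, another use of (4.3) gives
$$\|S_m\|_4\le\sum_{i\le j}\mu_i\le c\sigma_j+cm^{1/4+\eta}\mu_0 .$$
Deleting at most $g$ terms after time $2^j$ shows that $\|S_m\|_2\ge(1-\rho_g^2)^{1/2}\sigma_j-g\sigma_0$. This proves (4.2). ∎

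**Lemma 2.** *For each $n$ let $(V_{n,i})$ be as in Lemma 1, with $\sup_n\|V_{n,1}\|_2<\infty$. Let $\sigma_n^2(t)$, $t\ge0$, interpolate the variances of the partial sums linearly, and put $v_n(t)=\sigma_n^2(t)/t$. Suppose that $t_n\le n$ and $\sigma_n(t_n)\to\infty$. Then*
$$\sigma_n^2(st)/\sigma_n^2(t)\to s\tag{4.4}$$
*uniformly for $t\ge t_n$ and bounded $s\ge0$. Moreover,*
$$\Big|\log\frac{v_n(n)}{v_n(t_n)}\Big|\le\Big\{\frac2\pi+o(1)\Big\}\int_{t_n}^n\frac{\rho(t)}t\,dt+o(1).\tag{4.5}$$

**Proof.** We drop the index $n$ from $V$, $\sigma$ and $v$. Let $U$ be an independent uniform variable on $(0,1)$. For a half-open interval $I$ put $S(I)=\sum_{i:\,i+U\in I}V_i$, so that $ES(I)^2=\sigma^2(|I|)$. Conditioning on $U$ shows that linear combinations of such sums over two ranges separated by a gap $t$ have correlation at most $\rho(t)$ in modulus.

Take two adjacent intervals and remove the first $g$ units from the second, with $g$ large. This shows that for each $\epsilon>0$ there is $c_\epsilon$ such that
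$$|\sigma^2(s+s')-\sigma^2(s)-\sigma^2(s')|\le\epsilon\{\sigma^2(s)+\sigma^2(s')\}+c_\epsilon\qquad(s,s'\ge0).$$
In particular $\inf_{t\ge t_n}\sigma(t)\to\infty$. For any sequence $t\ge t_n$, the functions $s\mapsto\sigma^2(st)/\sigma^2(t)$ are therefore locally bounded, asymptotically additive and asymptotically nondecreasing. They equal 1 at $s=1$. So they converge to $s$ at rational points, and hence locally uniformly. This is (4.4).

Fix $J$, and let $\phi_i=i^{-1/2}$ for $1\le i\le J$. Put
$$A_k=S((kt,(k+1)t]),\qquad A^\pm=\sum_{i=1}^J\phi_iA_{\pm i}.$$
With $\Delta^2$ the central second difference in $k$, we have $EA_0A_k=\frac12\Delta^2\sigma^2(kt)$ for $k\ge1$. By (4.4), $E(A^\pm)^2=\{|\phi|^2+o(1)\}\sigma^2(t)$ uniformly in $t\ge t_n$. Define
$$w(t)=\frac12\sum_{i,j=1}^J\phi_i\phi_j\Big[\Delta^2\Big\{k\int_t^{kt}\frac{v(s)}s\,ds\Big\}\Big]_{k=i+j}.$$
Since $\Delta^2k=0$, differentiation gives the identity $t\,dw/dt=E(A^-A^+)/t$. Hence
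$$|t\,dw/dt|\le\{|\phi|^2+o(1)\}\rho(t)v(t).$$

By (4.4) again, $w(t)=\{c_J+o(1)\}v(t)$ uniformly in $t\ge t_n$, where
$$c_J=\frac12\sum_{i,j}\phi_i\phi_j[\Delta^2(k\log k)]_{k=i+j}\ge\frac12\sum_{i,j}\frac{\phi_i\phi_j}{i+j}.$$
Integrating the derivative of $\log w$ proves (4.5) with $|\phi|^2/c_J$ in place of $2/\pi$. As $i\to\infty$ and $J/i\to\infty$,
$$\sum_{j\le J}\frac{(i/j)^{1/2}}{i+j}\to\int_0^\infty\frac{dy}{y^{1/2}(1+y)}=\pi .$$
Thus $\limsup_J|\phi|^2/c_J\le2/\pi$. Letting $J\to\infty$ slowly with $n$ finishes the proof. ∎

From now on $S_m(f)=\sum_{i=1}^m\{f(\xi_i)-Ef(\xi)\}$. We consider functions with
$$|f_n(u,y)|\le c(1+|y|)I_{\{u\in B_h\}}.\tag{4.6}$$
Call them *admissible* if also $Ef_n^2(\xi)I_{\{|Y|>M\}}\le cbM^{-\delta}$ for some $\delta>0$ and all $M\ge1$. Under (A6)(a), (4.6) implies admissibility. Under (A1) alone, uniformly bounded functions satisfying (4.6) are admissible with $\delta=2$.

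**Lemma 3.** *Assume (A1)–(A3), and let $f_n$ be admissible. For $\eta>0$ and all $m,M\ge1$,*
$$\|S_m(f_n)\|_2+M^{\delta/4}\|S_m(f_nI_{\{|y|>M\}})\|_2\le c(mb)^{1/2}(1+mb)^\eta .\tag{4.7}$$
*The constant depends on $f_n$ only through the constants of admissibility. If $b^{-1}Ef_n^2\to\sigma^2$ and $m_nb\to0$, then $\operatorname{Var}S_{m_n}(f_n)/(m_nb)\to\sigma^2$.*

**Proof.** We may assume $\eta<1/8$ and $\eta(4+\delta)\le\delta/4$. Let $f=f_nI_{\{M<|y|\le2M\}}$. Its variance is at most $cbM^{-\delta}$. By (A2), its covariances at nonzero lags are at most $cM^4b^2$ in modulus. So
$$\operatorname{Var}S_m(f)\le cmbM^{-\delta}\qquad\text{for } m\le m_0=\lceil M^{-4-\delta}/b\rceil .$$
For $m>m_0$, apply (4.1) to the sums over blocks of length $m_0$. This gives
$$\|S_m(f)\|_2\le c(mbM^{-\delta})^{1/2}(mbM^{4+\delta})^\eta .$$
The function $f_nI_{\{|y|\le1\}}$ obeys the same bounds with $M=1$. Summing over dyadic ranges of $|y|$ gives (4.7).

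For fixed $M$, (A2) gives $\operatorname{Var}S_{m_n}(f_nI_{\{|y|\le M\}})/(m_nb)=\sigma^2+O(M^{-\delta})+o(1)$. Now use (4.7) and let $M\to\infty$. ∎

**Lemma 4.** *Assume (A1)–(A6), (4.6) and $b^{-1}Ef_n^2\to\sigma^2>0$. Put $s_n=\|S_n(f_n)\|_2$. Then*
$$\Big|\log\frac{s_n^2}{N\sigma^2}\Big|\le\frac2\pi\Lambda_n(\rho)+o\{1+\Lambda_n(\rho)\}.\tag{4.8}$$
*For each fixed $J\ge1$, the centred sums over $J$ consecutive batches of length $\lfloor n/J\rfloor$, divided by $s_n/\sqrt J$, converge jointly to independent standard normal variables.*

**Proof.** First let $f_n$ be admissible. Choose integers $t_n\to\infty$ with $t_nb\to0$ so slowly that $\rho(t_n)\log(t_nb)\to0$. Take $V_{n,i}=b^{-1/2}\{f_n(\xi_i)-Ef_n\}$. Lemma 3 gives $v_n(t_n)\to\sigma^2$, and then Lemma 2 gives (4.8). Since $\Lambda_n(\rho)=o(\log N)$, we obtain from (4.8) and (4.4) that
$$s_n=N^{1/2+o(1)},\qquad \operatorname{Var}S_m(f_n)\sim s_n^2/J\quad\text{for } m=\lfloor n/J\rfloor .$$

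We claim that $S_m(f_n)=T_n+R_n$, where
$$ET_n=0,\qquad \|R_n\|_2=o(s_n),\qquad \|T_n\|_4\le\{cJ^{-1/2}+o(1)\}s_n,\tag{4.9}$$
and $c$ does not depend on $J$.

Let $M=N^{1/8}$ and $l=\lceil1/(bN)\rceil$, and take $\eta$ small. Cut $\{1,\dots,m\}$ into blocks of length $l$. There are at most $n/l\le N^2$ complete blocks. By (4.7), the incomplete block and the terms with $|Y_i|>M$ contribute $o(s_n)$ in $L^2$.

Call $i$ a visit if $X_i\in B_h$ and $|Y_i|\le M$. In a given block, let $D$ be the number of visits and $W$ the sum of $f_n(\xi_i)$ over them. Then $|W|\le cMD$, and (A2) gives
$$EW^2I_{\{D\ge2\}}\le cM^2E\{D(D-1)\}\le cM^4l(l-1)b^2\le cM^4lb/N .$$
By (4.1), the sum of $WI_{\{D\ge2\}}$ over the blocks has variance at most $cN^{1/2+4\eta}=o(s_n^2)$. Let $T_n$ be the centred sum of $WI_{\{D=1\}}$ over the blocks. Since $EW^4I_{\{D=1\}}\le cM^4lb$, (4.2) gives $\|T_n\|_4\le c\|T_n\|_2+cN^{3/8+2\eta}$. This proves (4.9).

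It follows that, for fixed $t$,
$$E\exp\{\mathrm itS_m(f_n)/s_n\}=1-t^2/(2J)+O(J^{-3/2})+o(1).$$
Deleting $g$ terms from the end of each batch changes the normalized sums by $o(1)$ in $L^2$. After the deletion, their joint characteristic function is within $cJ\rho_g$ of the product of the marginal ones. As $g$ is arbitrary, the batches are asymptotically independent. Hence
$$\limsup_n\big|E\exp\{\mathrm itS_n(f_n)/s_n\}-e^{-t^2/2}\big|=O(J^{-1/2}).$$
Letting $J\to\infty$ proves the normality of $S_n(f_n)/s_n$. The same argument applies with sample size $\lfloor n/J\rfloor$ and unchanged $h$. Together with the asymptotic independence, this gives the joint limit.

It remains to treat (A6)(b), where $\Lambda_n(\rho)\to0$. For fixed $M$, the functions $f_nI_{\{|y|\le M\}}$ are admissible. The case already proved applies to them along any subsequence on which their second moments, divided by $b$, have a positive limit. By (4.1) with $\eta=0$ and the uniform integrability in (A1),
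$$\lim_{M\to\infty}\limsup_n\sup_{m\ge1}\ (mb)^{-1}\operatorname{Var}S_m(f_nI_{\{|y|>M\}})=0 .$$
Letting $M\to\infty$ gives $s_n^2\sim N\sigma^2$ and the joint limit. ∎

**Lemma 5.** *Assume (A1)–(A6), and let $\kappa=1/(2q+6)$. Then*
$$\hat\beta-\beta_n=H_n^{-1}N^{-1}\sum_{i=1}^n\psi_n(\xi_i)+O_p(N^{-1/2-\kappa}).$$

**Proof.** Put
$$\Psi(\theta)=N^{-1}\sum_{i=1}^nL\{Y_i-(\beta_n+\theta)'Z_i\}Z_iK_i,\qquad D(\theta)=\Psi(\theta)-\Psi(0)-E\Psi(\theta).$$
The bounded conditional densities give $E\Psi(\theta)=-H_n\theta+O(|\theta|^2)$. Since $L$ is Lipschitz, Lemma 3 for bounded functions gives $\|D(\theta)\|_2\le c|\theta|N^{-1/2+\kappa/2}$. Also, $D$ has a Lipschitz constant of order $O_p(1)$.

Cover the ball $|\theta|\le N^{-1/2+\kappa}$ by a net of mesh $N^{-1/2-\kappa}$ with $O(N^{2q\kappa})$ points. Bounding a maximum of squares by their sum, we find that on this ball
$$\sup|D(\theta)|=O_p(N^{q\kappa-1+3\kappa/2}+N^{-1/2-\kappa})=O_p(N^{-1/2-\kappa}).$$
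By Lemma 4, $\tilde\theta=H_n^{-1}\Psi(0)$ lies in the ball with probability tending to one. Therefore $\Psi(\tilde\theta)=O_p(N^{-1/2-\kappa})$.

The vector $\hat\theta=\hat\beta-\beta_n$ satisfies $\Psi(\hat\theta)=0$. As $\dot L\ge\omega_*$,
$$(\hat\theta-\tilde\theta)'\Psi(\tilde\theta)\ge\omega_*(\hat\theta-\tilde\theta)'\Big(N^{-1}\sum_{i=1}^nZ_iZ_i'K_i\Big)(\hat\theta-\tilde\theta).$$
By Lemma 3, the middle matrix converges in probability to $p(x)\int zz'K$, which is positive definite. Hence $\hat\theta-\tilde\theta=O_p(N^{-1/2-\kappa})$. ∎

**Proof of Theorem 1.** Let $a_n$ be any unit vectors. By Proposition 1, Lemma 4 applies to $f_n=a_n'\psi_n$ along every subsequence on which $a_n$ converges. Choose $a_n$ first to maximize and then to minimize $a'\Omega_na/a'\Omega a$. Then (4.8) and $H_n\to H$ give the bounds in (ii).

In particular $\|\Sigma_n^{-1/2}\|=N^{o(1)}$. So the remainder in Lemma 5 is negligible after multiplication by $\sqrt N\Sigma_n^{-1/2}$. The projection of the leading term on any unit vector then has the form $S_n(f_n)/s_n$ with $f_n=a_n'\psi_n$. Lemma 4 and the Cramér–Wold device give (i), and (3.1) follows.

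Finally, apply Lemma 5 to each batch. By Lemma 4, the $J$ batch errors, with a common norming, converge to independent standard normal variables. The norming cancels in the $t$-ratio, as in the method of batch means (cf. Ibragimov and Müller 2010). This proves (iii). ∎

### 4.2 Proof of Theorem 2

Write $\rho(A,B)$ for the maximal correlation between random elements $A$ and $B$. We use three known facts.

**(F1)** If $A$ and $B$ are jointly Gaussian families, then $\rho(A,B)$ is the supremum of the correlations between their linear combinations (Kolmogorov and Rozanov 1960).

**(F2)** For such families, $E|u(A)v(B)|\le\|u(A)\|_{1+\varrho}\|v(B)\|_{1+\varrho}$ with $\varrho=\rho(A,B)$ (Nelson 1973). In particular, if $\varrho\le1/3$, then for all $u$ and $v$,
$$\|u(A)v(B)\|_{3/2}\le\|u(A)\|_2\|v(B)\|_2 .\tag{4.10}$$

**(F3)** If the pairs $(A_j,B_j)$, $j\ge0$, are independent, then $\rho((A_j)_j,(B_j)_j)=\sup_j\rho(A_j,B_j)$. This is the Csáki–Fischer theorem (Bradley 2007, Chapter 6).

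The next proof bounds a maximal correlation by changing the covariance at lags that play no role, an idea from Helson and Sarason (1967).

**Lemma 6.** *Fix $t\in\mathbf R$. For each $n$, let $\theta$ be a function of constant sign supported in $[s_0,s_1]$, with $\int\theta(s)\,ds/s=t$, and let $R\ge1$ be an integer. Suppose that $\vartheta=\sup|\theta|\to0$, $R/s_0\to0$ and $s_1/n\to0$. For large $n$ there is a centred stationary Gaussian sequence $(G_i)$ with the following properties, where $c$ depends only on $t$.*

*(a) Any $R$ consecutive terms are independent and standard normal.*

*(b) $c^{-1}\sum a_i^2\le\operatorname{Var}\sum a_iG_i\le c\sum a_i^2$ for all finite sums.*

*(c) $\sum_{k\ne0}\operatorname{Cov}(G_0,G_k)^2\le c\vartheta^2/s_0$.*

*(d) $n^{-1}\operatorname{Var}\sum_{i=1}^nG_i\to e^t$.*

*(e) $\rho_k(G)\le\{\pi/2+o(1)\}\sup_{s\ge k-1}|\theta(s)|$, uniformly in $k\ge1$.*

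**Proof.** Let $W(s)=\exp\int_0^s\theta(u)\,du/u$. This function is monotone and lies between $e^{-|t|}$ and $e^{|t|}$. Let $\kappa_s$ be the uniform density on $[-s,s]$. For real $f,g\in L^2(\mathbf R)$ put
$$\langle f,g\rangle=\int fg+\int\Big\{\iint f(u)g(v)\kappa_s(v-u)\,du\,dv\Big\}dW(s)=\frac1{2\pi}\int\hat f\,\overline{\hat g}\,F,$$
where
$$F(\lambda)=1+\int\frac{\sin s\lambda}{s\lambda}\,dW(s).$$
For $\lambda,y>0$ we have $W(y/\lambda)\le W(1/\lambda)\max(y,1/y)^\vartheta$. Therefore
$$\Big|\frac{F(\lambda)}{W(1/\lambda)}-1\Big|\le\vartheta\int_0^\infty\Big|\frac{\sin y}y-I_{\{y\le1\}}\Big|\max(y,1/y)^\vartheta\,\frac{dy}y=O(\vartheta).\tag{4.11}$$

Let $f$ be supported in $(-\infty,0]$ and $g$ in $[k-1,\infty)$. Only $s\ge k-1$ contributes to $\langle f,g\rangle$. We may also replace $\kappa_s(u)$ by $\operatorname{sgn}(u)\kappa_s(u)$, whose Fourier transform has modulus $(1-\cos s\lambda)/(s|\lambda|)$. By dominated convergence,
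$$\int_0^\infty\frac{1-\cos y}{y^2}\max(y,1/y)^\vartheta\,dy\to\frac\pi2 .$$
Together with (4.11) and the Cauchy–Schwarz inequality, this gives
$$|\langle f,g\rangle|\le\{\pi/2+o(1)\}\sup_{s\ge k-1}|\theta(s)|\ \langle f,f\rangle^{1/2}\langle g,g\rangle^{1/2}.\tag{4.12}$$

Write $\langle I_{(-1,0]},I_{(k-1,k]}\rangle=I_{\{k=0\}}+\gamma_k$. The definition gives $|\gamma_k|\le c\vartheta/\max(s_0,|k|)$. Set
$$\operatorname{Cov}(G_0,G_k)=I_{\{k=0\}}+\gamma_kI_{\{|k|>R\}}.$$
Dropping the short lags changes the bilinear form on $\ell^2$ by at most $\sum_{|k|\le R}|\gamma_k|=o(\vartheta)$ in norm. By (4.11), the result is a covariance, and (a)–(c) hold. Part (d) follows from $\langle I_{(0,n]},I_{(0,n]}\rangle=ne^t+O(s_1)$.

For (e), use (4.12). When $k>R$, the dropped lags do not enter the covariance of past and future. When $k\le R$, the supremum in (e) equals $\vartheta$, so the error $o(\vartheta)$ is absorbed. ∎

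The following lemma controls the block of data that contains both the end of the past and the start of the future.

**Lemma 7.** *Let the random elements $A,B$ satisfy (4.10). Suppose that, given $(A,B)$, the pair $(\zeta^-,\zeta^+)$ has a density $\varphi$ with respect to a fixed product probability measure $\mu^-\otimes\mu^+$. Suppose also that $\varphi\ge1/D$ and $|\varphi-1|\le\kappa$, where $D$ is a constant and $\kappa$ is a function of $(A,B)$. Then*
$$\rho\{(A,\zeta^-),(B,\zeta^+)\}\le\rho(A,B)+4D\|\kappa\|_3 .$$

**Proof.** For $f=f(A,\zeta^-)$ define the functions of $A$
$$\bar f=\int f\,d\mu^-,\qquad f^*=\Big(\int f^2d\mu^-\Big)^{1/2}.$$
Define $\bar g$ and $g^*$ likewise for $g=g(B,\zeta^+)$. The assumptions on $\varphi$ give
$$\|f^*\|_2\le D^{1/2}\|f\|_2,\qquad|E(f|A)-\bar f|\le E(\kappa|A)f^*,\qquad|E(fg|A,B)-\bar f\bar g|\le\kappa f^*g^* .$$
If $E(f|A)=0$, then Hölder's inequality and (4.10) yield
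$$|Efg|\le E[\{\kappa+E(\kappa|A)\}f^*g^*]\le2D\|\kappa\|_3\|f\|_2\|g\|_2 .$$
The same bound holds if $E(g|B)=0$.

For centred $f$ and $g$, put $f_1=E(f|A)$ and $g_1=E(g|B)$. The result follows from $Efg=E\{(f-f_1)g\}+E\{f_1(g-g_1)\}+Ef_1g_1$. ∎

**Lemma 8.** *Assume the conditions of Theorem 2, with $\Lambda>0$. Let $\Omega^*$ be positive definite, and suppose that the eigenvalues $e^{t_1},\dots,e^{t_q}$ of $\Omega^{-1/2}\Omega^*\Omega^{-1/2}$ satisfy $|t_l|<2\Lambda/\pi$. For every $\epsilon_0>0$ there are arbitrarily large $n$ for which some strictly stationary process with marginal law $\Pi$ satisfies*
$$\|\Omega_n-\Omega^*\|\le\epsilon_0,\qquad \rho_k\le r_k,\qquad \operatorname{law}(\xi_0,\xi_k)\le(1+\epsilon_0)\,\Pi\otimes\Pi\qquad(k\ge1).$$

**Proof.** Fix a small $\epsilon$ with $1/\epsilon$ an integer. Let $n\to\infty$ along a subsequence on which $\Lambda_n(r)\to\Lambda$.

Choose an orthogonal matrix $O$ with $O\Omega^{-1/2}\Omega^*\Omega^{-1/2}O'=\operatorname{diag}(e^{t_l})$. Put $\chi=O\{\operatorname{Var}\psi_n(\xi)\}^{-1/2}\psi_n$, which has mean zero and covariance $I_q$ under $\Pi$. By Proposition 1, the first requirement holds once $n^{-1}\operatorname{Var}\sum_1^n\chi(\xi_i)$ is close enough to $\operatorname{diag}(e^{t_l})$.

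*Step 1: the Gaussian input.* Choose integers $a\to\infty$ with $a^4\le N$ and $r(1/b)\log a\to0$. Put
$$m=a\lceil1/b\rceil,\qquad R=m/\epsilon,\qquad s_0=am,\qquad s_1=n/a .$$
Then $\int_{s_0}^{s_1}r(2s)\,ds/s=\Lambda_n(r)+o(1)$.

For each $l$, apply Lemma 6 with $t=t_l$ and with $\theta$ a constant multiple of $r(2s)I_{[s_0,s_1]}(s)$. Take the resulting sequences as the independent coordinates of $G_i\in\mathbf R^q$. Since $|t_l|<2\Lambda/\pi$, there is a fixed $\eta>0$ such that, for large $n$,
$$\rho_k(G)\le(1-\eta)\,r\{2\max(k-1,s_0)\}\qquad(k\ge1).\tag{4.13}$$

For an interval $I$ of $\ell\le R$ integers, $\Gamma_I=\ell^{-1/2}\sum_{i\in I}G_i$ is exactly $\mathcal N(0,I_q)$. By Lemma 6(b), (c) and the Cauchy–Schwarz inequality,
$$\rho\{\Gamma_I,(G_i)_{i\notin I}\}\le\varrho_n:=c\,r(2s_0)(R/s_0)^{1/2}=o\{r(2s_0)\}.\tag{4.14}$$

*Step 2: a coupling with bounded density.* Let $\Gamma\sim\mathcal N(0,I_q)$. Partition $\mathbf R^q$ into finitely many rectangles $E_j$, possibly unbounded, with probabilities $w_j=P(\Gamma\in E_j)>0$ and
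$$\sum_jw_j|E(\Gamma\mid\Gamma\in E_j)|^2\ge(1-\epsilon)q .$$
For $\epsilon m\le\ell\le R$, let $T=\ell^{-1/2}\sum_1^\ell\chi(\xi_i)$ under the product law $\Pi^\ell$. The Lyapunov ratio is $O\{(\ell b)^{-\delta/2}\}$, so $T$ tends in law to $\Gamma$, uniformly in these $\ell$. Thus $\tilde w_i=\Pi^\ell(T\in E_i)\to w_i$. Since $E|T|^2=q$, the conditional means of $T$ on the rectangles also converge.

Put
$$w_{ij}=(1-\epsilon)w_iI_{\{i=j\}}+\{\tilde w_i-(1-\epsilon)w_i\}w_j .$$
The row sums are $\tilde w_i$ and the column sums are $w_j$. Given $\Gamma\in E_j$, draw $(\xi_1,\dots,\xi_\ell)$ from the density with respect to $\Pi^\ell$ that equals $w_{ij}/(\tilde w_iw_j)$ on $\{T\in E_i\}$. For large $n$ this density lies in $[1/D,D]$, where $D$ depends only on $\epsilon$ and $q$.

The unconditional law of the sample is exactly $\Pi^\ell$. Moreover,
$$E(T'\Gamma)=(1-\epsilon)\sum_iw_iE(T\mid T\in E_i)'E(\Gamma\mid\Gamma\in E_i)\ge(1-\epsilon)^2q-o(1).$$
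So, for large $n$,
$$E|T-\Gamma|^2\le4q\epsilon .\tag{4.15}$$

*Step 3: the process.* Mark the integers independently with probability $1/m$. Let $U_i$ be independent uniform variables, with the marks, $(U_i)$ and $(G_i)$ mutually independent. A *block* is an interval $(s,s']$ between consecutive marks. It is *good* if its length is in $[\epsilon m,R]$.

On a good block $I$, generate the data from $\Gamma_I$ as in Step 2, randomizing with the $U_i$ at its right end. At any other time $i$, generate $\xi_i\sim\Pi$ from $U_i$ alone. The process is strictly stationary. Given the marks, the data within any one block are independent with law $\Pi$.

The marks and the $U_i$ can be produced from extra Gaussian white noise coordinates. Hence (F1), (F2) and (4.13) apply to the whole input sequence.

Given the marks, $\xi_0$ and $\xi_k$ are independent unless they lie in different good blocks $I$ and $I'$. In that case (4.14) shows that the law of $(\Gamma_I,\Gamma_{I'})$ is within $c\varrho_n$ of the product law in total variation. So the law of $(\xi_0,\xi_k)$ is at most $(1+cD^2\varrho_n)\Pi\otimes\Pi$. This gives the third requirement.

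*Step 4: the mixing coefficients.* The variable $\xi_i$ depends only on inputs at times in $[i-R,i+R]$. For $k>s_0$ and large $n$, we have $2(k-2R-1)\ge k$. Thus (4.13) gives $\rho_k\le\rho_{k-2R}(G)\le r_k$. For $k\le s_0$ it is enough to show that $\rho_1\le r(2s_0)$.

Let $I=(s,s']$ be the block with $s\le0<s'$. Let $A$ consist of the marks at times $\le0$ and the $(G_i,U_i)$ with $i\le s$. Let $B$ consist of the marks at times $\ge1$ and the $(G_i,U_i)$ with $i>s'$. These are functions of the past and the future inputs respectively. So $\rho(A,B)\le(1-\eta)r(2s_0)$, and (4.10) holds for large $n$.

Let $\zeta^-$ list the $\xi_i$ with $s<i\le0$, and let $\zeta^+$ list those with $1\le i\le s'$. Extend both lists to infinite sequences by fresh independent draws from $\Pi$. Then $(A,\zeta^-)$ determines $(\xi_i)_{i\le0}$, and $(B,\zeta^+)$ determines $(\xi_i)_{i\ge1}$.

Given $(A,B)$, the pair $(\zeta^-,\zeta^+)$ has a density $\varphi\ge1/D$ with respect to $\Pi^\infty\otimes\Pi^\infty$. If $I$ is not good, then $\varphi=1$. If $I$ is good, $\varphi$ is the density of Step 2 averaged over the conditional law of $\Gamma_I$. That law is $\mathcal N(\mu,I_q-V)$, where $\mu\sim\mathcal N(0,V)$ given the marks, and $\|V\|\le\varrho_n^2$ by (4.14). Its total variation distance from $\mathcal N(0,I_q)$ is at most $c(|\mu|+\varrho_n^2)$. Averaging over $\mathcal N(0,I_q)$ would give the density 1, so
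$$|\varphi-1|\le cD(|\mu|+\varrho_n^2).$$
Lemma 7 now yields $\rho_1\le(1-\eta)r(2s_0)+cD^2\varrho_n$. By (4.14), this is at most $r(2s_0)$ for large $n$.

*Step 5: the covariance.* Let $M_G$ be the covariance matrix of any finite set of the $G_i$. With $c$ as in Lemma 6(b), subtracting $c^{-1}$ from its diagonal leaves a matrix between $0$ and $(1-c^{-2})M_G$. By (F1), inputs on any two disjoint sets of times therefore have maximal correlation at most $\varrho=1-c^{-2}$.

Condition on the marks, and consider centred functions of the inputs on different blocks. For any division of them into two sums $S_1$ and $S_2$,
$$E|S_1+S_2|^2\le\frac{1+\varrho}{1-\varrho}\,E|S_1-S_2|^2 .$$
Averaging over all divisions, as in Bradley (1992), bounds the second moment of the total by a constant times the sum of the individual second moments.

Apply this to the sums of $\chi(\xi_i)-G_i$ over $I\cap[1,n]$, as $I$ runs through the blocks. By (4.15), a good block inside $[1,n]$ contributes at most $4q\epsilon|I|$. Any other block contributes at most $c|I\cap[1,n]|$.

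The block containing a given time has length $\ell$ with probability $\ell m^{-2}(1-1/m)^{\ell-1}$, and its mean length is $2m-1$. So it fails to be good with probability at most $\epsilon^2+2\epsilon$. Therefore
$$n^{-1}E\Big|\sum_{i=1}^n\{\chi(\xi_i)-G_i\}\Big|^2\le c\epsilon+cR/n,$$
with $c$ independent of $\epsilon$. By Lemma 6(d), the first requirement holds if $\epsilon$ is small and $n$ is then large. ∎

**Proof of Theorem 2.** By Theorem 1(i), $\Sigma_n$ is bounded along any subsequence on which $\sqrt N(\hat\beta-\beta_n)$ converges in law. The limit laws are thus exactly the $\mathcal N(0,C)$ with $C$ a limit point of $\Sigma_n$. Part (i) follows from Theorem 1(ii).

For (ii), independent data suffice if $\Lambda=0$. Suppose that $\Lambda>0$. We superpose independent processes through (F3), a familiar device in the construction of mixing examples (Bradley 2007). Take a sequence $\Omega_j^*$ that runs infinitely often through each member of a countable dense subset of the matrices allowed in Lemma 8.

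Apply that lemma with $\Omega^*=\Omega_j^*$ and $\epsilon_0=2^{-j}$, for $j\ge1$. This gives sample sizes $n_j$ and processes $\xi^{(j)}$, which we take to be independent. Let $\xi^{(0)}$ be a further independent process, i.i.d. with law $\Pi$. Put
$$D_0=\mathbf R^d\times\mathbf R,\qquad D_j=B_{h_{n_j}}\times\mathbf R,\qquad p_j=\Pi(D_j).$$
Choose the $n_j$ successively, with $h_{n_j}$ strictly decreasing and $p_1<1$. Take $n_{j+1}$ so large that $\|\psi_{n_j}(\xi)I_E\|_2\le2^{-j}/n_j$ whenever $\xi\sim\Pi$ and $P(E)\le2p_{j+1}$.

Whenever $\xi_i^{(j)}\in D_{j+1}$, replace it by an independent draw from $\Pi(\cdot\mid D_{j+1}^c)$. The resulting variable $\tilde\xi_i^{(j)}$ has law $\Pi(\cdot\mid D_{j+1}^c)$. Set $\xi_i=\tilde\xi_i^{(j)}$ for the largest $j$ with $\tilde\xi_i^{(j)}\in D_j$. The probability that no index above $j$ qualifies is
$$\prod_{l>j}\frac{1-p_l}{1-p_{l+1}}=1-p_{j+1}.$$
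So the largest index exists almost surely, and the law of $\xi_i$ agrees with $\Pi$ on each $D_j\setminus D_{j+1}$. Hence $\xi_i\sim\Pi$.

This process is strictly stationary, and $\rho_k\le r_k$ by (F3). Its pair laws are at most $\prod_{j\ge1}(1+2^{-j})\,\Pi\otimes\Pi\le3\,\Pi\otimes\Pi$. In particular (A2) holds.

We have $\psi_{n_j}(\xi_i)=\psi_{n_j}(\xi_i^{(j)})$ unless $\xi_i^{(j)}\in D_{j+1}$ or an index above $j$ qualifies. Indeed, outside this event either $\xi_i=\xi_i^{(j)}$, or both points lie outside $D_j$, where the score vanishes. The event has probability at most $2p_{j+1}$. So the two score sums over $1\le i\le n_j$ differ by at most $2^{1-j}$ in $L^2$.

It follows that every $\Omega_j^*$ is a limit point of $\Omega_n$ for the process $(\xi_i)$. The limit points of $\Sigma_n$ thus include the matrices $H^{-1}\Omega_j^*H^{-1}$, which are dense in $\mathcal C$. The set of limit points is closed, so it contains $\mathcal C$. ∎

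**Proof of Corollary 1.** Parts (i) and (ii) follow from Theorem 1 and Theorem 2(ii). In (iii), $\Sigma$ is diagonal, so we may rescale the coordinates to make $\Sigma=I_2$. A $2\times2$ covariance matrix with eigenvalues $l_1\ge l_2>0$ has correlation at most $(l_1-l_2)/(l_1+l_2)$ in modulus. Every value in this range is obtained by a rotation. The largest ratio $l_1/l_2$ in $\mathcal C$ is $e^{4\Lambda/\pi}$, which gives the bound $\tanh(2\Lambda/\pi)$. ∎

## References

Adam, C. and Gijbels, I. (2022). Local polynomial expectile regression. *Ann. Inst. Statist. Math.*, **74**, 341–378.

Bradley, R.C. (1983). Asymptotic normality of some kernel-type estimators of probability density. *Statist. Probab. Lett.*, **1**, 295–300.

Bradley, R.C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.*, **5**, 355–373.

Bradley, R.C. (2007). *Introduction to Strong Mixing Conditions*, Vols. 1–3. Kendrick Press, Heber City.

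Helson, H. and Sarason, D. (1967). Past and future. *Math. Scand.*, **21**, 5–16.

Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.*, **20**, 135–141.

Ibragimov, R. and Müller, U.K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.*, **28**, 453–468.

Jiang, J. and Mack, Y.P. (2001). Robust local polynomial regression for dependent data. *Statistica Sinica*, **11**, 705–722.

Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, **5**, 204–208.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, **26**, 1529–1564.

Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist.*, **24**, 165–179.

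Matsui, M. (2026). Can we further improve the central limit theorem for stationary ρ-mixing sequences? arXiv:2609.04638.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*, **12**, 211–227.

Newey, W.K. and Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819–847.

Peligrad, M. (1987). On the central limit theorem for ρ-mixing sequences of random variables. *Ann. Probab.*, **15**, 1387–1394.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.*, **23**, 948–965.

Yao, Q. and Tong, H. (1996). Asymmetric least squares regression estimation: a nonparametric approach. *J. Nonparametr. Statist.*, **6**, 273–292.
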